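# THE NUMBER OF TEST STREAMS NEEDED TO PREDICT END-TO-END QUALITY OF SERVICE ON A FIFO PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how many test streams are needed to learn the function that gives the quality of service (QoS) of an application from the traffic offered to a path. The regressor is a trace of $n$ slots with bounded integer packet sizes, offered at the first of $L$ FIFO links of unknown capacities. The remaining cross traffic is hidden. It may have any routes and any law that does not depend on the trace, and it is drawn afresh for each test. For paths without losses we prove that $m$ tests give mean squared error $n^{O(2^L)}m^{-1/2}$ along every sequence of traces, with no smoothness or small ball hypothesis. For the fraction of late packets we prove matching worst-case lower bounds. If $L\ge16$ and $n$ is large, a fixed small error costs $\exp\Theta(\lambda\ln(en/\lambda))$ tests, where $\lambda=\min(2^L,n)$. If $L\ge8$, the power $m^{-1/2}$ cannot be improved while keeping a factor polynomial in $n$. With a drop-tail buffer, a single link already costs $\exp\Theta(n)$ tests.

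**Keywords.** End-to-end active measurements, QoS, functional regression, FIFO tandem, sample complexity.

## 1. Introduction and Motivation

Voice and video are sensitive to delay, jitter and late packets, and the quality they obtain depends on their own traffic pattern as well as on the network. The direct way to measure this quality is to send the stream. However, a monitor that does so all the time loads the path that it should only observe.

Aspirot, Belzarena, Perera and Bazzano [1] proposed to send a limited number of test streams and to learn from them the function $\Phi$ that maps traffic to QoS. Having no formula for a general path, they treated $\Phi$ as an unknown continuous function of a functional regressor, and they studied the convergence of a kernel estimator.

The cost of any such method is its number of tests. The function $\Phi$ is produced by a few FIFO queues, so we ask how much this fact alone reduces the cost. We take as regressor the trace of $n$ slots offered at the entrance of a path of $L$ links, with bounded integer packet sizes. All other traffic is hidden. Its law is arbitrary but does not depend on the trace, and it is drawn afresh for each test. Write

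$$\lambda=\min(2^L,n),\qquad H(n,L)=\lambda\ln\frac{en}{\lambda}. \tag{1}$$

Our results are the following. The lower bounds concern the fraction of packets that miss a deadline.

(1) On a path without losses, $m$ tests give mean squared error $e^{O(H)}m^{-1/2}$, however long the monitoring lasts and however the traces vary. For each fixed $L$ the cost is polynomial in $n$, although there are exponentially many traces.

(2) For $L\ge16$ and large $n$, a fixed small error requires $e^{\Omega(H)}$ tests in the worst case, even with stationary hidden traffic. Thus the degree of the polynomial is of order $2^L$, and the cost is exponential in $n$ exactly when $L\ge\log_2n-O(1)$.

(3) For $L\ge8$, no bound that is polynomial in $n$ has a better power of $m$.

(4) With a drop-tail buffer, one link already requires $e^{\Theta(n)}$ tests in the worst case.

Section 2 reviews related works and section 3 formulates the problem. Section 4 contains the theorems and their proofs. Section 5 follows the main construction on a small example, and section 6 discusses the limits of the results.

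## 2. Related works

Four lines of research are close to our problem.

(1) *Functional regression.* The method of [1] extends the kernel estimator of Ferraty, Goia and Vieu [8] to nonstationary regressors, and its asymptotic normality is studied in [2]. These results depend on small ball probabilities of the regressor. In the infinite dimensional settings of Mas [16] and Meister [17], the optimal rates are slower than every power of the sample size. None of these rates uses the queueing origin of $\Phi$.

(2) *Learned models of network performance.* Belzarena and Aspirot [4] developed the learning approach further, and many later models are surveyed in [12]. We know of no earlier result that determines the number of tests in terms of the length of the path.

(3) *Inverse problems for queues.* Machiraju et al. [15] study what probes identify at one link, and Baccelli, Kauffmann and Veitch [3] treat product form networks. Recent results cover the M/G/1 queue [13] and Jackson networks [11]. These works recover traffic laws or parameters, for one link or within a stochastic model. We only predict, but we allow any hidden traffic on any number of links.

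(4) *Networks that compute.* Gamarnik and Katz [10] embed counter machines in priority queueing networks, and Perešíni and Kostić [18] emulate a cellular automaton with switches that rewrite headers. Our lower bounds share the idea of programming a network. Here only a line of FIFO links is available, and the issue is how much each link can add.

We borrow several tools. Layered automata are the ordered decision diagrams of Bryant [5]. The monitor combines the exponentiated gradient method [14] with random testing, as in label efficient prediction [7]. The additions in Lemma 3 follow the prefix scheme of Sklansky [19]. Theorem 3 uses the hypercube argument familiar from convex aggregation [20]. Lemma 5 is an exact form of the phase effects of drop-tail queues described by Floyd and Jacobson [9].

## 3. Problem formulation and solution proposed

The links $1,\dots,L$ are store-and-forward FIFO queues. A packet of size $s$ needs time $s/C_j$ at link $j$, and it reaches link $j+1$ when this service ends. A constant propagation delay $d_0\ge0$ is added at the end. The path is *lossless* if its buffers are infinite. A *drop-tail* link with buffer $B$ discards an arriving packet when its size plus the unfinished work, measured in bits, exceeds $B$.

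There are two kinds of traffic.

(1) The *trace* is a word $x=(x_1,\dots,x_n)$ with letters $x_i=(v_i,c_i)$ in $A=\{1,\dots,a\}\times\{0,\dots,a\}$, where $a\ge2$ is fixed. Slot $i$ arrives at link 1 at time $i$. It consists of a measured cross packet of size $c_i$, absent if $c_i=0$, followed by an application packet $p_i$ of size $v_i$. The first uses link 1 only and the second uses the whole path.

(2) The *hidden traffic* is a random list of packets, each with a real entry time, a positive size, an entry link and an exit link. Only finitely many enter before any given time, and the path is initially empty. The law of the list is arbitrary, but it does not depend on $x$.

In a tie, packets of the trace or from the previous link go first and keep their order. Entering hidden packets follow in the order of the list. By a *path* we mean the capacities, the buffers, $d_0$ and the law of the hidden traffic.

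The stationary traffic in our lower bounds is a finite pattern repeated periodically with a uniform random phase. The path empties between repetitions, so this traffic fits the model if we start it at an empty instant before the trace.

Let $D_i$ be the end-to-end delay of $p_i$, infinite if it is lost, and put $D_0=D_1$. For a measurable $q$ with values in $[0,1]$, the QoS and the regression function are

$$Y=\frac1n\sum_{i=1}^nq(D_{i-1},D_i),\qquad \Phi(x)=E(Y\mid x). \tag{2}$$

This includes truncated mean delay and truncated mean jitter. It also includes the *late fraction*, given by $q=1_{\{D_i>d\}}$ for a fixed deadline $d\ge2$.

Monitoring lasts $M$ rounds, with an arbitrary deterministic sequence of traces $x^1,\dots,x^M$. The monitor knows $n$, $a$, $L$ and $M$, and it may randomize. In round $r$ it sees $x^r$ and announces a prediction $\widehat Y_r$. It may then run a *test*, which returns $Y$ for the trace $x^r$ and a fresh independent draw of the hidden traffic. At most $m\le M$ tests are allowed. The *risk* is

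$$E\ \frac1M\sum_{r=1}^M\big(\widehat Y_r-\Phi(x^r)\big)^2. \tag{3}$$

For the late fraction, let $m_L(n)$ be the least $m$ such that, for every $M\ge m$, some monitor has risk at most $10^{-5}$ for all sequences and all lossless paths of $L$ links. Define $m^{\rm drop}(n)$ in the same way for one drop-tail link.

The solution rests on one observation. The departure of a packet from a lossless link depends on the upstream links at two moments: its own arrival and the beginning of its busy period. Going back through $L$ links produces at most $2^L$ moments, however many hidden packets there are. This gives the upper bound. For the lower bound we build hidden traffic for which the doubling really occurs.

## 4. Theoretical results

We first recall three known facts. We then prove the upper bound, the lower bounds for lossless paths, and the result for finite buffers. Since $\lambda\ln(en/\lambda)$ increases on $[1,n]$, we always have $\ln(en)\le H\le n$.

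### 4.1. Previous results

(a) *Exponential weights* [6, Theorem 2.2]. Let $\mathcal G$ be a finite set and let $\ell_1,\dots,\ell_m:\mathcal G\to[0,1]$ be arbitrary. Let $w_t$ be the probability on $\mathcal G$ proportional to $\exp(-\beta\sum_{s<t}\ell_s)$, with $\beta=\sqrt{8\ln|\mathcal G|/m}$. Then

$$\sum_{t=1}^m\sum_gw_t(g)\ell_t(g)-\min_g\sum_{t=1}^m\ell_t(g)\le\sqrt{\tfrac m2\ln|\mathcal G|}.$$

(b) *Hoeffding's inequality.* A uniform element of $\{0,1\}^K$ lies within Hamming distance $K/4$ of a given point with probability at most $e^{-K/8}$.

(c) *Two hypotheses* [21, Chapter 2]. The Kullback divergence of a Bernoulli law of mean $\pi$ from one of mean $\pi'$ is at most $(\pi-\pi')^2/(\pi'(1-\pi'))$. If two laws have divergence at most $1/2$, every rule that decides between them has average error probability at least $1/4$.

### 4.2. Lossless paths have few states

Fix a lossless path and one realization of the hidden traffic. Let $t_j(i)$ be the time at which $p_i$ leaves link $j$. Put $t_0(i)=i$ for $i\ge1$, and $t_j(0)=-\infty$ for all $j\ge0$. The *state* after slot $i$ is $T(i)=(t_1(i),\dots,t_L(i))$. Let

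$$S=(6an/\lambda)^{5\lambda}.$$

**Lemma 1.** *The state $T(i)$ is a function of $i$, $T(i-1)$ and $x_i$. For each $i$, it takes at most $S$ values as $x$ ranges over $A^n$.*

*Proof.* Call *batch $i$ at link $j$* the packets served there after $p_{i-1}$, up to and including $p_i$. Batch 1 contains all the packets up to $p_1$.

At link 1, batch $i$ consists of slot $i$ and the hidden packets that enter during $[t_0(i-1),t_0(i))$. If the batch at link $j$ and its arrival times are known, then $t_j(i-1)$ determines all its departure times, including $t_j(i)$. The batch at link $j+1$ consists of those of its packets that continue and of the hidden packets that enter link $j+1$ during $[t_j(i-1),t_j(i))$. By induction on $j$, batch $i$ at link $j$ and its arrival times are determined by

$$i,\quad x_i,\quad t_1(i-1),\dots,t_{j-1}(i-1). \tag{4}$$

The first assertion follows.

If $2^L>n$, the second assertion holds because $|A|^n\le S$. Assume then that $\lambda=2^L\le n$.

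Let $X_l=x_1+\dots+x_l\in\mathbb Z^2$, with $X_0=0$. Let $Q_j(l)$ be the total size of batches $1,\dots,l$ at link $j$. A hidden packet that enters at link $j'$ precedes $p_l$, on every link that it uses, exactly when it enters before $t_{j'-1}(l)$. Hence $Q_j(l)$ is determined by

$$l,\quad X_l,\quad t_1(l),\dots,t_{j-1}(l). \tag{5}$$

Unfolding Lindley's recursion gives

$$t_j(l)=\frac{Q_j(l)}{C_j}+\max_{1\le l'\le l}J_j(l'), \tag{6}$$

where

$$J_j(l')=\max_{p\text{ in batch }l'}\Big\{\text{arrival time of }p-\frac{\text{total size served before }p}{C_j}\Big\},$$

and all quantities refer to link $j$. By (4) and (5), $J_j(l')$ is determined by

$$l',\quad X_{l'-1},\quad X_{l'},\quad t_1(l'-1),\dots,t_{j-1}(l'-1). \tag{7}$$

We now give a short code for $T(i)$. Put $U_L=\{i\}$. For $j=L,\dots,1$, choose a maximizer $l'$ in (6) for each positive $l\in U_j$. Let $E_j$ be the set of these maximizers, and put $U_{j-1}=U_j\cup(E_j-1)$. Then $|E_j|\le|U_j|\le2^{L-j}$. The set

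$$U=\{i\}\cup\bigcup_{j=1}^L\big(E_j\cup(E_j-1)\big)$$

contains every $U_j$ and has fewer than $2\lambda$ elements. The code consists of $E_1,\dots,E_L$ and the values $X_l$ for $l\in U$.

We claim that the code determines $t_1(l),\dots,t_j(l)$ for all $l\in U_j$. There is nothing to prove for $j=0$. Assume the claim for $j-1$. Since $U_{j-1}$ contains $U_j$ and $E_j-1$, we know $Q_j$ on $U_j$ by (5) and $J_j$ on $E_j$ by (7). For positive $l\in U_j$, the maximum in (6) does not change when restricted to $l'\in E_j$, so we know $t_j(l)$. This proves the claim, and the case $j=L$ gives $T(i)$.

It remains to count the codes. A set of $n$ elements has at most $(en/k)^k$ subsets of size at most $k$, for $1\le k\le n$. So the number of choices of the sets $E_j$ is at most

$$\prod_{j=1}^L\Big(\frac{en2^j}{\lambda}\Big)^{\lambda2^{-j}}\le\Big(\frac{4en}\lambda\Big)^\lambda .$$

Each of the two coordinates of $X$ is nondecreasing on $U$, with values in $\{0,\dots,an\}$. It therefore has at most $\binom{an+2\lambda}{2\lambda}\le(ean/\lambda)^{2\lambda}$ possibilities. The product of the three bounds is at most $S$. □

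**Lemma 2.** *Let $\mathcal G$ be a finite set of functions $A^n\to[0,1]$. For all $M\ge m$, some monitor with $m$ tests has risk at most $\sqrt{2\ln|\mathcal G|/m}$ for every sequence of traces and every path whose $\Phi$ is in the convex hull of $\mathcal G$.*

*Proof.* Divide the rounds into $m$ nonempty consecutive periods of length at most $2M/m$. During period $t$, predict with $\widehat\Phi_t=\sum_gw_t(g)g$, and test one round chosen uniformly in the period. Let $z_t$ be the tested trace, $Y_t$ the result, and $\Delta_t=\widehat\Phi_t(z_t)-Y_t$. The weights are those of (a), for the losses

$$\ell_t(g)=\Delta_t\,g(z_t)+\max(-\Delta_t,0)\in[0,1].$$

These losses are affine in $g$, and $\Phi$ is a convex combination of elements of $\mathcal G$. Hence

$$\sum_{t=1}^m\Delta_t\big(\widehat\Phi_t(z_t)-\Phi(z_t)\big)\le\sqrt{\tfrac m2\ln|\mathcal G|}.$$

Given the past and $z_t$, the mean of $Y_t$ is $\Phi(z_t)$. So term $t$ has expectation $E(\widehat\Phi_t(z_t)-\Phi(z_t))^2$, which is the expected average squared error over period $t$. Each period has weight at most $2/m$ in (3). □

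**Theorem 1.** *For all $n$, $L$ and $M\ge m$, there is a monitor with $m$ tests whose risk is at most*

$$\sqrt{\frac{2n|A|\,S\ln(2S)}{m}}$$

*for every lossless path of $L$ links, every QoS of the form (2) and every sequence of traces.*

*Proof.* Consider automata with $\lfloor S\rfloor$ states and a fixed initial state. Each triple (slot, state, letter) is assigned a next state and an output bit. Let $\mathcal G$ be the set of functions obtained by averaging the $n$ output bits. Then $|\mathcal G|\le(2S)^{n|A|S}$.

Fix the hidden traffic and $y\in[0,1]$. By Lemma 1, the function

$$x\mapsto\frac1n\sum_i1_{\{q(D_{i-1},D_i)>y\}}$$

belongs to $\mathcal G$. Integrating over $y$ and over the hidden traffic shows that $\Phi$ is in the convex hull of $\mathcal G$. Now apply Lemma 2. □

**Remark.** In the spirit of the mixture model of [1], suppose that the law of the hidden traffic follows an arbitrary fixed sequence of $R$ regimes, and that light probes reveal the current regime. The same proof, with $\mathcal G^R$ in place of $\mathcal G$, gives the bound multiplied by $\sqrt R$.

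### 4.3. Each link can double the memory

From now on $Y$ is the late fraction and $\eta=10^{-3}$. We use only two letters. The *small* letter is $(1,0)$. The *large* letter can be either $(2,0)$ or $(1,1)$. With the second choice the application is fixed and only the measured cross traffic varies, as in [1]. It is convenient to fix the hidden traffic in time and to translate the trace.

Let $b\ge1$, $k\ge0$ and $N=b2^k$. For $0\le i<N$, *cell* $i$ is the time interval $(i-1+\eta,i)$. For $0\le s<2^k$, *block* $s$ consists of cells $sb,\dots,sb+b-1$. An input is *admissible* if it consists of small and large slots that arrive in distinct cells among $1,\dots,N-1$. The empty input is admissible. A cell is *large* if it receives a large slot.

Give each cell a label $\omega_i\in\{0,\dots,b\}$. Let $\mu_s(i)$ be the greatest label of a large cell $l\le i$ in block $s$, or $0$ if there is none. Write $\mu(i)=(\mu_s(i))_{s<2^k}$.

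**Lemma 3.** *For $L\ge k+8$ there are capacities $C_1,\dots,C_L$ with the following property. For all labels and all functions $e_i:\{0,\dots,b\}^{2^k}\to\{0,1\}$, there is a finite deterministic hidden traffic such that, with infinite buffers and any admissible input:*

(1) *the path is empty outside the time interval $(-1,N+1)$;*

(2) *an application packet that arrives in cell $i+1$ leaves link $L$ at a time that differs by less than $\eta$ from $i+1.2+\frac12e_i(\mu(i))$.*

*Proof.* Put $Z=2^k+(b+1)^{2^k}$ and $\kappa=\eta/Z$. Choose $u>0$ such that $1/u$ is an integer and $(Z+1)u<\kappa/2$. Put $\gamma=Zu$ and $\tau_i=i+1.1$. For a large parameter $\Lambda$, take

$$C_j=\Lambda^{L+1-j}\quad(j\ge2),\qquad C_1=1.2\,C_3/\eta .$$

We specify the size of a hidden packet by its *weight*, which is its service time at its exit link. A *local* packet uses one link only.

Let $\Lambda\to\infty$. At links $j\ge2$, the service times of application packets tend to zero, and so do those of hidden packets that exit later. We describe links 1 and 2 for large $\Lambda$, and the other links in the *ideal run*, where these service times are zero. We justify the limit at the end.

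*Link 1 measures each slot.* For $0\le i<N$, a local packet of weight $1-\eta$ enters at $i-1+\eta$. A *sensor* $P_i$, with exit link 3 and weight $0.6$, enters at time $i$. Its service time at link 1 is $\eta/2$.

Let $z_i\in\{0,1,2\}$ be the total size of the slot in cell $i$. This slot is served between the two hidden packets. Its application packet leaves at $i+z_i/C_1$, and $P_i$ leaves at $i+\eta/2+z_i/C_1$. For large $\Lambda$ the link is empty before $i+\eta$.

*Link 2 applies a threshold.* Let cell $i$ be in block $s$. A local packet of weight $1/2+u-\eta/4$ enters at $i+\eta/4$. If $\omega_i>0$, a second local packet, of weight $u\omega_i(b+1)^s$, enters at $i+\eta/2+3/(2C_1)$.

The application packet precedes both and leaves at $i+o(1)$. The sensor follows the first, and it follows the second exactly when $z_i=2$. So it leaves at $i+1/2+h_i+o(1)$, where

$$h_i=u\big(1+\omega_i(b+1)^s1_{\{z_i=2\}}\big).$$

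*Link 3 forms convoys.* The service of $P_i$ ends at $\tau_i+h_i$. During this service the following packets arrive, in this order:

- at $i+0.8$, a *blocker* with exit link $k+6$ and weight $0.1$;
- at $i+0.9$, a *spacer* with exit link $k+5$ and weight $u$;
- at $i+1$, the application packet of cell $i+1$, if there is one;
- at distinct times in $(i+1,i+1.1)$, the *trailers* specified below, in decreasing order of exit link.

The hidden packets in this list enter at link 3. The listed packets form *convoy* $i$, and they all leave at $\tau_i+h_i$. A trailer is the last packet of its convoy when it reaches its exit link, so it does not delay that convoy. We keep writing $\tau_i+h_i$ for the departure time of convoy $i$ from the current link. Up to link $k+4$, the offset $h_i$ will be a multiple of $u$ in $[u,\gamma]$.

*Link 4 takes running maxima.* Every convoy, except the last of each block, has a trailer with exit link 4 and weight 1. The trailer of convoy $i$ keeps the link busy until $\tau_{i+1}+h_i$. Thus each offset is replaced by the maximum of the offsets so far in its block, and it becomes

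$$h_i=u\big(1+\mu_s(i)(b+1)^s\big).$$

*Links $5,\dots,k+4$ add.* At link $4+g$, divide the blocks into consecutive groups of $2^g$. In each group, let $l$ be the last cell of the first half and $l'$ the last cell of the second half. Convoy $l$ has a trailer with this exit link and weight $\gamma$. Local packets of weight $u$ enter at the times

$$\tau_l+\gamma+(r-\tfrac12)u,\qquad r=1,\dots,(l'-l)/u .$$

The convoys of the first half do not wait. The trailer finishes at $\tau_l+\gamma+h_l$. Since $h_l\ge u$, every local packet finds the link busy, and the $r$-th finishes at $\tau_l+\gamma+h_l+ru$.

A convoy $i$ of the second half arrives at $\tau_i+h_i=\tau_l+\gamma+ru$ for an integer $r$ with $1\le r\le(l'-l)/u$. Exactly $r$ local packets precede it, so it leaves at $\tau_i+h_i+h_l$. The link is empty by $\tau_{l'}+2\gamma$, before the next group begins.

By induction on $g$, the offset of convoy $i$ is the sum of $u(1+\mu_{s'}(i)(b+1)^{s'})$ over the blocks $s'\le s$ of its group. This sum is at most $\gamma$. After link $k+4$ we have

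$$\frac{h_i}u=s+1+\sum_{s'}\mu_{s'}(i)(b+1)^{s'}. \tag{8}$$

For fixed $i$, different vectors $\mu(i)$ give different integers in $\{1,\dots,Z\}$.

*Link $k+5$ opens a gap.* The blocker leaves at $\tau_i+h_i$. The application packet waits for the spacer and leaves at $\tau_i+h_i+u$.

*Links $k+6$ and $k+7$ read a table.* For each vector $\mu$ with $e_i(\mu)=1$, let $r$ be the corresponding integer (8). A *table packet* with exit link $k+7$ and weight $\kappa$ enters link $k+6$ at $\tau_i+(r+\frac12)u$.

The table packets with $r<h_i/u$ precede the blocker and cross link $k+6$ at once. They have left link $k+7$ by $\tau_i+h_i+\eta$, because $Z\kappa=\eta$. The other table packets and the application packet wait for the blocker, and they reach link $k+7$ at $\tau_i+h_i+0.1$. Among these table packets, only the one with $r=h_i/u$ precedes the application packet, and it exists exactly when $e_i(\mu(i))=1$. Hence the application packet leaves link $k+7$ at

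$$\tau_i+0.1+h_i+\kappa\,e_i(\mu(i)).$$

Both links are empty by $\tau_i+0.2$.

*Link $k+8$ amplifies.* A local packet of weight $1/2$ enters at $\tau_i+0.1+\kappa/2$. Since $0<h_i<\kappa/2$, it precedes the application packet exactly when $e_i(\mu(i))=1$. So the application packet leaves within $\kappa/2$ of $\tau_i+0.1+\frac12e_i(\mu(i))$. Further links carry no hidden traffic. The last packet leaves before $N+0.8$.

*Passage to the limit.* The output of link 1 does not depend on the position of a slot inside its cell. Hence there are finitely many cases, counting all inputs, labels and functions $e_i$. In each of them, the departure times from link 2 converge to those used above.

Suppose that the departures from link $j-1\ge2$ converge to their ideal values and are eventually in the ideal order. In the ideal run, no packet that enters at link $j$ arrives simultaneously with another packet. So the order at link $j$ is eventually the ideal one. For a fixed order, departure times are continuous functions of arrival and service times, and therefore they converge too. One large $\Lambda$ serves all the cases. □

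The next lemma turns a rich family of paths into a lower bound.

**Lemma 4.** *Let $W$ be a set of $K$ traces and let $\theta:W\to\mathbb R$. Suppose that for each $f:W\to\{0,1\}$ there is a path whose regression function satisfies*

$$(2f(x)-1)\big(\Phi_f(x)-\theta(x)\big)\ge0.01\qquad(x\in W).$$

*Consider a sequence in which all the traces of $W$, and no others, occur equally often. If a monitor with $m$ tests has risk at most $10^{-5}$ on all these paths, then*

$$m\ge\frac{K/8-1}{\ln(n+1)}.$$

*This remains true if the monitor may test traces of its own choice before making any prediction.*

*Proof.* Draw $f$ uniformly. Guess $f(x)=1$ when the average prediction for $x$ exceeds $\theta(x)$, and $f(x)=0$ otherwise. By Jensen's inequality, the risk is at least $10^{-4}$ times the expected fraction of wrong guesses. By Markov's inequality, at most $K/4$ guesses are wrong with probability at least $3/5$.

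Each test has $n+1$ possible results. Once the randomization of the monitor is fixed, there are at most $(n+1)^m$ possible vectors of guesses. By (b), $(n+1)^me^{-K/8}\ge3/5$. □

The main result is the following.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$, and a constant $C$ depending only on $a$, such that for all $L\ge16$ and $n\ge n_0$,*

$$c\,H(n,L)\le\ln m_L(n)\le C\,H(n,L).$$

*The upper bound holds for all $n$ and $L$. The lower bound holds even if the hidden traffic is required to be stationary.*

*Proof.* The upper bound follows from Theorem 1, since $\ln S\le5\ln(6a)H$ and $\ln(en)\le H$.

For the lower bound, let $n\ge256$ and put

$$k=\min(L-8,\lfloor\log_2n\rfloor),\qquad b=\lceil16n/2^k\rceil,\qquad \nu=\lfloor n/(4b)\rfloor .$$

Then $k\ge8$, $\lambda/256\le2^k\le\lambda$ and $N=b2^k\ge16n$. Also $b\le17n/2^k$, so $\nu-1\ge2^k/68-2\ge2^{k-8}$.

Let $W$ consist of the traces whose large slots are slot 1 and one slot from each set $\{2bt+1,\dots,2bt+b\}$, for $1\le t<\nu$. All other slots are small. Then $K=b^{\nu-1}$, and

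$$\ln K\ge2^{-16}H. \tag{9}$$

The large slots lie before slot $n/2$, and any two of them are more than $b$ apart.

Use the labels $\omega_i=1+(i\bmod b)$. When a translate of a trace of $W$ is admissible, each block has at most one large cell. So $\mu(i)$ determines the set of large cells up to $i$. The first of them marks the beginning of the trace, and it gives the number of the slot in cell $i+1$. If this number exceeds $n/2$, all the large slots have been seen and the trace is known. Given $f$, we can therefore choose the functions $e_i$ so that, for every admissible translate of $x\in W$, their value is $f(x)$ for the packets $p_j$ with $j>n/2$ and $0$ for the others.

Repeat the hidden traffic of Lemma 3 with period $N+2$ and uniform phase, and take $d_0=d-1.2$. The trace is admissible for one of the repetitions with probability

$$\frac{(N-n)(1-\eta)}{N+2}\ge0.9 .$$

On this event every slot arrives a time $\vartheta$ before the end of its cell, where $\vartheta$ is uniform on $(0,1-\eta)$. A packet whose table value is $\epsilon\in\{0,1\}$ has delay within $\eta$ of $d-1+\vartheta+\epsilon/2$. It is never late if $\epsilon=0$, and it is late with conditional probability at least $0.49$ if $\epsilon=1$.

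Consequently $\Phi_f(x)\le0.1$ when $f(x)=0$, and $\Phi_f(x)\ge0.9\cdot0.49/2>0.2$ when $f(x)=1$. Lemma 4 applies with $\theta=0.15$. By (9) and $H\ge\ln(en)$, it gives $\ln m_L(n)\ge2^{-17}H$ for large $n$. □

We now show that the dependence on $m$ in Theorem 1 is also correct. Here the hidden traffic is not required to be stationary.

**Theorem 3.** *Let $L\ge8$, $p\ge1$ and $1\le m\le\binom{\lfloor n/2\rfloor}p^2$. There is a sequence of traces on which every monitor with $m$ tests has risk at least $9^{-p}/(512\sqrt m)$, for the late fraction on some lossless path of $L$ links. In particular, for fixed $L\ge8$, the bound of Theorem 1 cannot be replaced by $Cn^\beta m^{-\alpha}$ with $\alpha>1/2$.*

*Proof.* Put $\ell=\lfloor n/2\rfloor$ and $\rho=(n-\ell)/n\ge1/2$. Identify $y\in\{0,1\}^\ell$ with the trace whose large slots are the $i\le\ell$ with $y_i=1$. The sequence contains each of these traces $m$ times. For $U\subset\{1,\dots,\ell\}$, let $\varphi_U(y)=\prod_{i\in U}(1-y_i)$.

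Apply Lemma 3 with $k=0$, $b=n+1$ and $\omega_i=1_{\{i\in U\}}$. Let slot $i$ arrive at time $i-1/2$ and take $d_0=d-1$, so that a packet is late exactly when its table value is 1. For $i\ge\ell$ we have $\mu(i)=1-\varphi_U(y)$. Taking $e_i=0$ for $i<\ell$, we can therefore make $Y/\rho$ equal to any of $\varphi_U$, $1-\varphi_U$, $0$ and $1$, always with the same capacities.

By mixing these hidden traffics, we can make $Y/\rho$ a Bernoulli variable of mean $\frac12+\sum_U\alpha_U\varphi_U(y)$, whenever $\sum_U|\alpha_U|\le\frac12$.

Let $\nu=\lceil\sqrt m\rceil$. Choose distinct sets $I_1,\dots,I_\nu\subset\{1,\dots,\ell\}$ of size $p$, and put $\chi_t(y)=\prod_{i\in I_t}(1-2y_i)$. Under the uniform law these functions are centered and orthonormal. Since $1-2y_i=2(1-y_i)-1$, the coefficients of $\chi_t$ in the functions $\varphi_U$ have absolute sum $3^p$. With $\delta=3^{-p}/(4\nu)$, each $\xi\in\{-1,1\}^\nu$ thus gives a path with

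$$\Phi_\xi=\rho\Big(\frac12+\delta\sum_t\xi_t\chi_t\Big).$$

The Bernoulli means lie in $[5/12,7/12]$. By (c), changing one sign gives divergence at most $17\delta^2$ for any single test. By the chain rule, the divergence for the whole run is at most $17m\delta^2<1/2$. So, for uniform $\xi$, every estimate of $\xi_t$ is wrong with probability at least $1/4$.

Average the predictions made for each $y$, and estimate $\xi_t$ by the sign of the coefficient of $\chi_t$ in the resulting function. By the inequalities of Jensen and Bessel, the average risk is at least

$$\frac{\nu\rho^2\delta^2}{4}\ge\frac{9^{-p}}{512\sqrt m}.$$

For the last assertion, choose $p$ with $2p(\alpha-\frac12)>\beta$, take $m=\binom\ell p^2$ and let $n\to\infty$. □

### 4.4. Finite buffers

The count in Lemma 1 uses that the hidden work served ahead of a packet is determined by the arrival times of that packet. Losses destroy this property, and one backlog can then store a whole trace. Consider a drop-tail link with integer capacity $\sigma$ and buffer $2\sigma$.

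**Lemma 5.** *Let $\Gamma\subset\{0,\dots,\sigma-1\}$, and let $g:\Gamma\to[0,\eta\sigma)$ be strictly increasing. There is a list of packets arriving in $[i,i+\eta)$ with the following property. If the backlog just before time $i$ is $\sigma-\frac12+c$ with $c\in\Gamma$, and nothing else arrives, then the backlog at every $t\in[i+\eta,i+1]$ is*

$$2\sigma-\tfrac12+g(c)-\sigma(t-i). \tag{10}$$

*Proof.* For each $c'\in\Gamma$, offer a packet of size $\sigma+g(c')-c'$ at time $i+g(c')/\sigma$. The link does not empty during these arrivals. As long as nothing has been accepted, the backlog plus the size of packet $c'$ equals $2\sigma-\frac12+c-c'$. So the first accepted packet is $c'=c$, after which the backlog is (10). For a later packet $c'$, the backlog plus the size equals $3\sigma-\frac12+g(c)-c'>2\sigma$, so it is dropped. □

**Theorem 4.** *There are absolute constants $c>0$ and $n_0$, and a constant $C$ depending only on $a$, such that for $n\ge n_0$,*

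$$cn\le\ln m^{\rm drop}(n)\le Cn .$$

*The lower bound holds even if the hidden traffic is required to be stationary.*

*Proof.* For the upper bound, apply Lemma 2 with the set of all functions $A^n\to\{0,1\}$.

For the lower bound, put $\ell=\lfloor n/4\rfloor$. Let $W$ be the set of the $2^\ell$ traces whose first $\ell$ slots are small or large and whose other slots are small. Take $\sigma$ even, with $\eta\sigma>3^{2\ell+1}+2n$. Let $z_i\in\{0,1,2\}$ be the total size that the trace offers during $(i-1,i)$.

Fix $f:W\to\{0,1\}$, and define $F$ on $\Gamma=\{0,\dots,3^{2\ell}-1\}$ as follows. Put $F(c)=0$ if the $2\ell$ ternary digits of $c$ consist of between 1 and $\ell$ zeros, followed by the first slot sizes of a trace $x\in W$ with $f(x)=1$. Otherwise put $F(c)=1$. The hidden pattern consists of:

- a packet of size $2\sigma-\frac12$ at time 0;
- the lists of Lemma 5 with $g(c)=3c$, at times $1,\dots,2\ell-1$;
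- the list of Lemma 5 with $g(c)=2c+F(c)$, at time $2\ell$;
- $\sigma$ packets of size 2 at time $2\ell+1$;
- a packet of size $\sigma$ at time $2\ell+2$;
- packets of size $\sigma/4$ at the times $2\ell+\frac52+\frac r4$, for $0\le r<4\ell$.

The pattern has no effect after time $3\ell+5$, which is at most $n$ for $n\ge20$. Repeat it with period $2n$ and uniform phase, and take $d_0=d-\frac54$. We may assume that the first slot arrives at a time $\vartheta$ uniform on $(-n,n)$. Then only the repetition that starts at 0 affects the trace.

Discard for the moment the event, of probability $2\eta$, that $\vartheta$ is within $\eta$ of an integer. The link is then empty at time 0. By (10) and the choice of $\sigma$, the slots that arrive before time $2\ell+1$ are accepted. By induction, the backlog just before time $i\in\{1,\dots,2\ell\}$ is $\sigma-\frac12+\sum_{s=1}^iz_s3^{i-s}$. Let $c$ be the value of this sum for $i=2\ell$.

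The later evolution depends on $f$ only through $F(c)$. For a trace $x\in W$, we have $F(c)=0$ exactly when $\vartheta\in(1,\ell+1)$ and $f(x)=1$. In all other cases, $Y$ is the same as on the path built from $f\equiv0$.

Suppose now that $\vartheta\in(1,\ell+1)$. Then $z_i=1$ for $2\ell<i\le3\ell+2$. Just before time $2\ell+1$ the free space is $\sigma-2c-\frac12-F(c)$. As $\sigma$ is even, the packets of size 2 reduce it to $\frac32-F(c)$. Just before time $2\ell+2$ the backlog is therefore $\sigma-\frac12+F(c)$, and the packet of size $\sigma$ is accepted exactly when $F(c)=0$.

The packets of size $\sigma/4$ are all accepted, and they arrive at the rate of the link. During $(2\ell+2,3\ell+2)$ the backlog is at least $\frac32\sigma-\frac12$ if $F(c)=0$, and at most $\sigma+\frac12+n$ if $F(c)=1$. The $\ell$ application packets of this interval are all late in the first case and all on time in the second. At most five other application packets can be affected by $F(c)$.

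Let $\Phi_0$ correspond to $f\equiv0$. Restoring the discarded event, we obtain

$$\Phi_f(x)-\Phi_0(x)\le2\eta\quad\text{if }f(x)=0,$$

$$\Phi_f(x)-\Phi_0(x)\ge\frac\ell{2n}\cdot\frac{\ell-5}n-4\eta\quad\text{if }f(x)=1.$$

The last bound tends to $1/32-4\eta>0.027$. For large $n$, Lemma 4 applies with $\theta=\Phi_0+0.012$ and $K=2^\ell$. □

## 5. A worked example

We follow the ideal run of Lemma 3 with $b=1$, $k=2$ and all labels equal to 1. The path has ten links and there are four cells. Let cells 1 and 2 receive large slots and cell 3 a small one. The offsets $h_i/u$ are the following.

| | Convoy 0 | Convoy 1 | Convoy 2 | Convoy 3 |
|---|---|---|---|---|
| After link 4 | 1 | 3 | 5 | 1 |
| After link 5 | 1 | 4 | 5 | 6 |
| After link 6 | 1 | 4 | 9 | 10 |

The offset of the last convoy records one cell after link 4, two cells after link 5 and four after link 6. This is the doubling that Lemma 1 allows.

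The application packet of cell 3 travels in convoy 2. By (8), its offset is $3+2y_1+4y_2$, where $y_i$ indicates that cell $i$ is large. With table packets at $r=5$ and $r=7$, this packet is delayed by half a slot exactly when one of the two previous slots is large and the other is small. In the run above the offset is 9 and there is no extra delay. Making either large slot smaller creates the delay, so a test with a heavier stream need not bound the delay of a lighter one.

## 6. Conclusions

We have determined the order of the logarithm of the number of tests needed to learn the late fraction, for lossless paths of at least 16 links and for one drop-tail link. On a lossless path of any fixed length, the FIFO discipline alone makes the cost polynomial in the length of the trace. The degree grows like $2^L$, and the cost becomes exponential at $\log_2n+O(1)$ links. One buffer that overflows is also enough to make it exponential.

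The results have several limits. The lower bounds are for the worst case, and they use very many finely timed packets, synchronized across links. They show that a better guarantee needs a hypothesis on the cross traffic, but they do not show that usual traffic is this hard. The constants in Theorem 2 are far apart, and its lower bound is not proved for $L<16$. The monitor of Theorem 1 saves tests but is not computationally efficient. It also uses the exact trace at the first link, whereas [1] uses a distribution of probe interarrival times.

Two natural next steps are to find an efficient monitor and to determine the cost when the hidden flows are independent Markovian sources.

## References

[1] Aspirot L., Belzarena P., Perera G. and Bazzano B. (2005). End-to-end quality of service prediction based on functional regression. ARTES, Universidad de la República, Montevideo.

[2] Aspirot L., Bertin K. and Perera G. (2009). Asymptotic normality of the Nadaraya-Watson estimator for nonstationary functional data and applications to telecommunications. *Journal of Nonparametric Statistics* Vol. 21.

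[3] Baccelli F., Kauffmann B. and Veitch D. (2009). Inverse problems in queueing theory and Internet probing. *Queueing Systems* Vol. 63, pp. 59-107.

[4] Belzarena P. and Aspirot L. (2010). End-to-end quality of service seen by applications: a statistical learning approach. *Computer Networks* Vol. 54.

[5] Bryant R. E. (1986). Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* Vol. 35.

[6] Cesa-Bianchi N. and Lugosi G. (2006). *Prediction, Learning, and Games.* Cambridge University Press.

[7] Cesa-Bianchi N., Lugosi G. and Stoltz G. (2005). Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory* Vol. 51.

[8] Ferraty F., Goia A. and Vieu P. (2002). Functional nonparametric model for time series: a fractal approach for dimension reduction. *Test* Vol. 11, pp. 317-344.

[9] Floyd S. and Jacobson V. (1992). On traffic phase effects in packet-switched gateways. *Internetworking: Research and Experience* Vol. 3.

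[10] Gamarnik D. and Katz D. (2009). On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Annals of Applied Probability* Vol. 19.

[11] Glynn P. W. and Mandjes M. (2027). Inference of Jackson networks from end-to-end data. arXiv:2612.50664.

[12] Güemes-Palau C., Ferriol-Galmés M., Paillisse-Vilanova J., Barlet-Ros P. and Cabellos-Aparicio A. (2026). From simulation to deep learning: survey on network performance modeling approaches. arXiv:2603.28394.

[13] Jacobovic R. and Kobzantsev B. (2026). Nonparametric inference from possibly unstable M/G/1 workload observations. arXiv:2607.08472.

[14] Kivinen J. and Warmuth M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* Vol. 132.

[15] Machiraju S., Veitch D., Baccelli F. and Bolot J. (2007). Adding definition to active probing. *ACM SIGCOMM Computer Communication Review* Vol. 37.

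[16] Mas A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics* Vol. 6.

[17] Meister A. (2016). Optimal classification and nonparametric regression for functional data. *Bernoulli* Vol. 22.

[18] Perešíni P. and Kostić D. (2013). Is the network capable of computation? *Workshop on Rigorous Protocol Engineering.*

[19] Sklansky J. (1960). Conditional-sum addition logic. *IRE Transactions on Electronic Computers* Vol. 9.

[20] Tsybakov A. B. (2003). Optimal rates of aggregation. *Learning Theory and Kernel Machines (COLT 2003).* Springer.

[21] Tsybakov A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
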